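# Universality of Generalized Moving Sets for Quasi-Variational Inequalities under the Slater Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized moving sets $c(x)+Q(x)K$, with a fixed convex set $K\subseteq\mathbb R^p$ and $p\le n$, define a special class of quasi-variational inequalities (QVIs) in $\mathbb R^n$ with a differentiable regularized gap function. We show that this class becomes universal when $p=2n$ is admitted. Every constraint mapping given by continuous inequalities that are convex in the second argument is, wherever the Slater condition holds, equivalent to a generalized moving set with $C^\infty$ functions $c,Q$ and a strongly convex body $K\subseteq\mathbb R^{2n}$. Equivalent means that the two QVIs have the same solutions for every operator. The regularized gap function of the new QVI is continuously differentiable whenever the operator is. For $n\ge2$, the dimension $2n$ is optimal, even locally and for linear constraints. For $m$ twice continuously differentiable constraints, we also give an explicit representation in a higher dimension whose body depends only on $n$ and $m$.

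**Key Words:** Quasi-variational inequality, generalized moving set, regularized gap function, strongly convex set, embedding, Lebesgue covering theorem.

## 1 Introduction

Given a function $F:\mathbb R^n\to\mathbb R^n$ and a convex-valued mapping $S:\mathbb R^n\rightrightarrows\mathbb R^n$, the quasi-variational inequality QVI$(F,S)$ asks for a point $x\in S(x)$ with

$$F(x)^T(y-x)\ge0\qquad\forall y\in S(x).$$

Its feasible set is $X:=\{x\mid x\in S(x)\}$. We consider mappings

$$S(x)=\{y\in\mathbb R^n\mid s_i(x,y)\le0,\ i=1,\dots,m\}$$

under the following standing assumption.

**Assumption 1.1** *Each $s_i$ is continuous on $\mathbb R^n\times\mathbb R^n$ and convex in $y$.*

With $s:=\max_i s_i$, the points at which $S(x)$ satisfies the Slater condition form the open set

$$\Omega:=\{x\in\mathbb R^n\mid s(x,y)<0\text{ for some }y\}.$$

For $\alpha>0$, the regularized gap function of Dietrich [6] and Taji [20] is

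$$g_\alpha(x):=-\min_{y\in S(x)}\Big[F(x)^T(y-x)+\frac\alpha2\|y-x\|^2\Big].\tag{1}$$

It is nonnegative on $X$, and its zeros in $X$ are the solutions of the QVI. Dietrich noticed that it is continuously differentiable for the moving sets $c(x)+K$ studied by Chan and Pang [4], provided that $F$ and $c$ are. Harms, Kanzow and Stein [12] extended this to *generalized moving sets*

$$\tilde S(x)=c(x)+Q(x)K,\tag{2}$$

where $K\subseteq\mathbb R^p$ is closed and convex, $p\le n$, and $Q(x)\in\mathbb R^{n\times p}$ has full rank. They also showed that, for other mappings, $g_\alpha$ can have kinks in $\Omega$, which is their set $M\setminus D_1$.

Other work accepts this nonsmoothness or avoids the function (1). Bigi and Passacantando [2] use Clarke derivatives. Harms, Hoheisel and Kanzow [11] obtain a smooth dual gap function for a class of QVIs with additional convexity. Facchinei, Kanzow and Sagratella [9] solve the KKT system, which has additional unknowns. In a related parametric setting, Chen, Zhang and Zhang [5] approximate the projection onto $S(x)$ by smooth functions.

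Here we ask how special the class (2) really is. Different mappings can produce the same solutions for every $F$, and we then call them equivalent. Which QVIs are equivalent to one of the form (2), and how large must $p$ be? We drop the restriction $p\le n$ and prove the following.

- Under Assumption 1.1, every $S$ is equivalent on $\Omega$ to a mapping (2) with $p=2n$, a strongly convex body $K$, $C^\infty$ functions $c,Q$, and $Q(x)$ of full rank (Theorem 3.3). Its regularized gap function is $C^1$ for every $C^1$ function $F$. Thus the kinks in $\Omega$ can be removed without changing the unknowns, the operator, the feasible points or the solutions.
- For every $n\ge2$, there is a mapping with linear constraints for which $p<2n$ is impossible, even locally and with $c,Q$ merely continuous (Theorem 4.2).
- For $C^2$ constraints, one explicit body in dimension $n+m(n+1)$ serves, on $\Omega$, for all QVIs with $n$ variables and $m$ constraints (Theorem 5.1).

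The closest results we know of represent a set-valued mapping exactly, and they give weaker structure. The parametrizations in [1, Chapter 9] and [17] are nonlinear in the parameter and in general not differentiable. Sadowski [19] uses infinitely many smooth selections. Luc [16] obtains smooth representations of parametric polyhedra locally and almost everywhere. Finitely many smooth global generators are known to exist for smooth fields of linear subspaces [7]. Passing to an equivalent mapping is the idea behind Fukushima's linearized gap function [10], which is still nonsmooth in general.

Section 2 introduces equivalence and proves a differentiability result for $p\ge n$. Section 3 contains the representation theorem, Section 4 the lower bound, and Section 5 the explicit construction. Section 6 closes with some remarks.

We write $Df$ for the Jacobian of $f$, $\nabla f$ for its transpose, and $N_K(z)$ for the normal cone to a convex set $K$ at $z$, which is empty for $z\notin K$. From now on, smooth means $C^\infty$. An embedding is a smooth immersion that is a homeomorphism onto its image. The minimizer in (1) is $y_\alpha(x)$, and $\tilde g_\alpha,\tilde y_\alpha$ are the corresponding functions for $\tilde S$.

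## 2 Preliminaries

### 2.1 Equivalent Mappings

**Definition 2.1** *Two convex-valued mappings $S,\tilde S$ are* equivalent on a set $V$ *if, for every $F$, the problems QVI$(F,S)$ and QVI$(F,\tilde S)$ have the same solutions in $V$.*

Put $\mathcal N_S(x):=N_{S(x)}(x)$. Then $x$ solves QVI$(F,S)$ if and only if $-F(x)\in\mathcal N_S(x)$. Testing with constant $F$ shows that equivalence on $V$ means

$$\mathcal N_S(x)=\mathcal N_{\tilde S}(x)\qquad\forall x\in V.$$

In particular, equivalent mappings have the same fixed points in $V$. For a mapping (2) and any $z\in K$ with $x=c(x)+Q(x)z$, the definition of the normal cone gives

$$\mathcal N_{\tilde S}(x)=\{u\mid Q(x)^Tu\in N_K(z)\}.\tag{3}$$

### 2.2 Generalized Moving Sets with Full Row Rank

We call $K$ a *strongly convex body* if $K=\{z\mid k(z)\le0\}$ for a strongly convex function $k:\mathbb R^p\to\mathbb R$ that is negative somewhere, cf. [21]. Such a set is compact, and $N_K(z)=\mathbb R_+\partial k(z)$ if $k(z)=0$. Since $\partial k$ is bounded on $K$, the strong subgradient inequality yields $\mu>0$ with

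$$w^T(z'-z)\le-\mu\|w\|\,\|z'-z\|^2\qquad\forall z,z'\in K,\ w\in N_K(z).\tag{4}$$

The next result is the counterpart of [12, Proposition 3.4] for $p\ge n$. The strong convexity of $K$ takes the place of the injectivity of $Q(x)$.

**Proposition 2.2** *Let $\tilde S$ be given by (2) with a strongly convex body $K$. Let $F,c,Q$ be $C^1$ on an open set $V$, with $\operatorname{rank}Q(x)=n$ on $V$. Then $\tilde y_\alpha$ is locally Lipschitz and $\tilde g_\alpha$ is $C^1$ on $V$. If the derivatives of $F,c,Q$ are locally Lipschitz, then so is $\nabla\tilde g_\alpha$.*

**Proof.** For $x\in V$, put $y:=\tilde y_\alpha(x)$ and $u:=-F(x)-\alpha(y-x)$, and choose any $z\in K$ with $y=c(x)+Q(x)z$. By optimality, $w:=Q(x)^Tu\in N_K(z)$.

Let $x,x'$ lie in a compact ball in $V$. Primes mark the quantities belonging to $x'$, and $\Delta$ denotes the unprimed minus the primed quantity. All these quantities are bounded, and $C$ stands for constants depending only on the data and the ball. Applying (4) at $z$ and $z'$ gives

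$$\Delta w^T\Delta z\ge\mu\|w\|\,\|\Delta z\|^2.$$

The rank condition implies $\|u\|\le C\|w\|$, and so

$$\|u\|\,\|\Delta z\|\le C\|\Delta w\|\le C(\|\Delta u\|+\|\Delta x\|).\tag{5}$$

Moreover,

$$\Delta w=Q(x')^T\Delta u+\Delta Q^Tu,\qquad Q(x')\Delta z=\Delta x-\tfrac1\alpha(\Delta F+\Delta u)-\Delta c-\Delta Q\,z.$$

Together with (5), these identities yield

$$0\le\Delta w^T\Delta z\le-\tfrac1\alpha\|\Delta u\|^2+C\|\Delta x\|(\|\Delta u\|+\|\Delta x\|).$$

Hence $\|\Delta u\|\le C\|\Delta x\|$, and $\tilde y_\alpha$ is locally Lipschitz. By (5), also $\|\Delta(uz^T)\|\le C\|\Delta x\|$. The matrix $uz^T$ is therefore independent of the choice of $z$ and locally Lipschitz in $x$.

Now write $\tilde g_\alpha$ as a maximum over the fixed compact set $K$. At a maximizer $z$, the $x$-gradient of the objective is

$$\nabla F(x)(x-y)+\big(\nabla c(x)+\nabla_x(Q(x)z)-I\big)u.$$

This depends on $z$ only linearly through $uz^T$. By Danskin's theorem it is the Gâteaux gradient of $\tilde g_\alpha$. It is continuous, and locally Lipschitz under the additional hypothesis. □

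## 3 Representation in Dimension $2n$

We shall embed the relevant points $x$ into the unit sphere of $\mathbb R^{2n}$, attach a narrow copy of $\mathcal N_S(x)$ at each image point, and construct one convex body that has all these copies as normal cones. Lifting to a sphere to obtain convex position is a familiar device, see [3].

### 3.1 Two Auxiliary Results

The first lemma provides bases of the normal cones.

**Lemma 3.1** *There is a smooth function $b:\Omega\to\mathbb R^n$ with $s(x,b(x))<0$. Put $e(x):=x-b(x)$, $E:=\{x\in\Omega\mid s(x,x)\ge0\}$, and*

$$\Lambda(x):=\{u\mid u^Te(x)=1,\ u^T(y-x)\le0\ \ \forall y\in S(x)\},\qquad x\in E.$$

*Then $\Lambda$ has nonempty convex values, is locally bounded, and has a closed graph relative to $E\times\mathbb R^n$. If $x\in E$ and $s(x,x)=0$, then $\mathcal N_S(x)=\mathbb R_+\Lambda(x)$.*

**Proof.** A Slater point of $S(\bar x)$ remains one for all $x$ near $\bar x$. Since $s(x,\cdot)$ is convex, a smooth partition of unity produces $b$.

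By continuity, near each point of $\Omega$ there is $r>0$ such that $S(x)$ contains the closed ball of radius $r$ around $b(x)$. Any $u$ with $u^T(y-x)\le0$ on $S(x)$ then satisfies $u^Te(x)\ge r\|u\|$. This proves local boundedness and the formula for $\mathcal N_S(x)$. For $x\in E$ we have $x\notin\operatorname{int}S(x)$, so separation gives a nonzero such $u$, and $\Lambda(x)\ne\emptyset$. Convexity is clear.

Finally, let $x^j\to x$ in $E$ and $\Lambda(x^j)\ni u^j\to u$. Then $u^Te(x)=1$. Every Slater point $y$ of $S(x)$ lies in $S(x^j)$ for large $j$, so $u^T(y-x)\le0$. These points are dense in $S(x)$, and hence $u\in\Lambda(x)$. □

The second lemma uses two classical facts about a nonempty open set $U\subseteq\mathbb R^n$.

**(T1)** (Hirsch's immersion theorem [13], in the $C^0$-dense form of [8, Section 8.2].) Let $q>n$, and let $h_0:U\to\mathbb R^q$ and $A:U\to\mathbb R^{q\times n}$ be continuous, with $A$ of rank $n$ everywhere. Then there is a smooth immersion $h$ with $\|h-h_0\|\le1$ on $U$ such that $Dh$ is homotopic to $A$ through continuous matrix functions of rank $n$.

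**(T2)** (Compression of open manifolds [8, Section 4.3].) Some smooth triangulation of $U$ has a subcomplex $P$ of dimension at most $n-1$ with the following property. For every neighborhood $V$ of $P$, the identity of $U$ is isotopic, through embeddings $U\to U$, to an embedding with image in $V$.

The proof follows Hirsch's strategy [14] for embedding open $n$-manifolds in $\mathbb R^{2n-1}$, while keeping track of the normal bundle.

**Lemma 3.2** *Let $U\subseteq\mathbb R^n$ be nonempty and open, and let $e:U\to\mathbb R^n\setminus\{0\}$ be smooth. Then there are an embedding $f$ of $U$ into the unit sphere of $\mathbb R^{2n}$ and a smooth function $\nu:U\to\mathbb R^{2n\times n}$ with*

$$\ker\nu(x)=\mathbb R\,e(x),\qquad\nu(x)^Tf(x)=0,\qquad\nu(x)^TDf(x)=0.\tag{6}$$

**Proof.** Let $\pi$ be the inverse stereographic projection from $\mathbb R^{2n-1}$ into the sphere. For $n=1$, take $f=\pi|_U$ and $\nu=0$. Now let $n\ge2$.

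*Step 1: A proper immersion.* Apply (T1) with $q=2n-1$, any proper continuous map $h_0$, and

$$A(x)v:=(v_2,\dots,v_n,\ v_1e(x))\in\mathbb R^{n-1}\times\mathbb R^n.$$

The orthogonal complement of the range of $A(x)$ is $\{0\}\times e(x)^\perp$. By homotopy invariance of vector bundles, we obtain a proper immersion $h$ whose normal bundle is isomorphic to the bundle $e^\perp$.

*Step 2: Injectivity on $P$.* Put $\beta(x):=\delta(x)(1,x)\in\mathbb R^{n+1}$, where $\delta>0$ is smooth and such that $\|\beta(x)\|\le1$ and $\|D\beta(x)\|$ is less than the smallest singular value of $Dh(x)$. Such a $\delta$ is obtained by summing a locally finite, compactly supported partition of unity with sufficiently small positive weights. For every matrix $L$ with $\|L\|<1$, the map $h_L:=h+L\beta$ is a proper immersion, and its normal bundle is again isomorphic to $e^\perp$.

Since $\beta$ is injective, $L\mapsto h_L(x)-h_L(x')$ is a submersion whenever $x\ne x'$. Fix two open simplices $\sigma,\sigma'$ of the complex $P$ from (T2). The triples $(x,x',L)$ with $x\in\sigma$, $x'\in\sigma'$, $x\ne x'$ and $h_L(x)=h_L(x')$ form a submanifold of codimension $2n-1$. As $\dim\sigma+\dim\sigma'\le2n-2$, its projection to the space of matrices $L$ is a null set. There are countably many simplices. Replacing $h$ by a suitable $h_L$, we may thus assume that $h$ is injective on $P$.

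*Step 3: Injectivity near $P$.* The set $\Sigma:=\{(x,x')\mid x\ne x',\ h(x)=h(x')\}$ is closed in $U\times U$ because $h$ is locally injective. It does not meet $P\times P$. Let $d$ be the distance to $P$, which is positive on $U\setminus P$. By properness, the part of $\Sigma$ where $\|h(x)\|\le j$ is compact for each $j$. Hence there is a continuous function $\vartheta>0$ on $\mathbb R^{2n-1}$ with

$$d(x)+d(x')>2\vartheta(h(x))\qquad\forall(x,x')\in\Sigma.$$

The set $V:=\{x\in U\mid d(x)\le\vartheta(h(x))\}$ is a relatively closed neighborhood of $P$. On $V$, the map $h$ is injective and proper, and so a homeomorphism onto its image.

*Step 4: Conclusion.* Take $\iota:U\to V$ from (T2), and let $f:=\pi\circ h\circ\iota$. This is an embedding. Its normal bundle in the sphere is isomorphic to $\iota^*e^\perp$, and hence to $e^\perp$ because $\iota$ is homotopic to the identity. By approximation, the isomorphism can be chosen smooth. Let $\nu(x)$ be the orthogonal projection onto $e(x)^\perp$, followed by this isomorphism onto the normal space at $f(x)$. Then (6) holds. □

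### 3.2 The Representation Theorem

**Theorem 3.3** *Let Assumption 1.1 hold. Then there are a strongly convex body $K\subseteq\mathbb R^{2n}$ and smooth functions $c:\Omega\to\mathbb R^n$ and $Q:\Omega\to\mathbb R^{n\times2n}$, with $\operatorname{rank}Q(x)=n$ on $\Omega$, such that $\tilde S(x)=c(x)+Q(x)K$ is equivalent to $S$ on $\Omega$.*

**Proof.** Take $e,E,\Lambda$ from Lemma 3.1. If $E=\emptyset$, then $\mathcal N_S(x)=\{0\}$ on $\Omega$, and we may use $c(x)=x$, $Q=(I\ \ 0)$ and the unit ball. Otherwise, apply Lemma 3.2 on

$$U:=\{x\in\Omega\mid e(x)\ne0\}\supseteq E.$$

*Step 1: Narrowing the cones.* For each compact $B\subseteq U$, there is $\kappa$ with

$$\|\nu(x)^T(f(x')-f(x))\|\le\kappa\|f(x')-f(x)\|^2\qquad\forall x\in B,\ x'\in U.$$

Indeed, for small $\|x'-x\|$ this follows from Taylor's formula, (6) and the injectivity of $Df(x)$. For the remaining pairs, $\|f(x')-f(x)\|$ is bounded away from zero, since $f$ is a homeomorphism onto its image.

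Recall that $\Lambda$ is locally bounded and that $E$ is closed in $\Omega$. After multiplying $\nu$ by a sufficiently small positive smooth function, we therefore have

$$\|\nu(x)u\|\le1,\qquad(\nu(x)u)^T(f(x')-f(x))\le\tfrac14\|f(x')-f(x)\|^2\tag{7}$$

for all $x\in E$, $u\in\Lambda(x)$ and $x'\in U$. Define

$$W(x):=f(x)e(x)^T+\nu(x)\in\mathbb R^{2n\times n},\qquad x\in U.$$

By (6), $W(x)$ is injective. For $u\in\Lambda(x)$ we have $W(x)u=f(x)+\nu(x)u$.

*Step 2: The body $K$.* By (7), the set

$$\Gamma:=\operatorname{cl}\{(f(x),W(x)u)\mid x\in E,\ u\in\Lambda(x)\}$$

is compact. Unit vectors satisfy $a^T(a'-a)=-\frac12\|a'-a\|^2$. Hence (6), (7) and continuity show that every $(a,w)\in\Gamma$ satisfies $\|a\|=1$, $w^Ta=1$ and

$$w^T(f(x)-a)\le-\tfrac14\|f(x)-a\|^2\qquad\forall x\in U.\tag{8}$$

Put

$$k(z):=\max_{(a,w)\in\Gamma}\Big[w^T(z-a)+\tfrac18\|z-a\|^2\Big],\qquad K:=\{z\mid k(z)\le0\}.$$

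The function $k-\frac18\|\cdot\|^2$ is convex, and $k(0)=-\frac78$. So $K$ is a strongly convex body with $0\in\operatorname{int}K$.

*Step 3: Its normal cones.* Let $x\in U$. By (8), the bracket in the definition of $k(f(x))$ is nonpositive, and it vanishes exactly when $a=f(x)$.

Suppose that $(f(x),w)\in\Gamma$ is the limit of $(f(x^j),W(x^j)u^j)$. Since $f$ is an embedding, $x^j\to x$, and thus $x\in E$. By Lemma 3.1, a subsequence of $\{u^j\}$ converges to an element of $\Lambda(x)$, so that $w\in W(x)\Lambda(x)$.

It follows that $k(f(x))<0$ for $x\in U\setminus E$. For $x\in E$ we get $k(f(x))=0$, and the rule for subdifferentials of maxima gives $\partial k(f(x))=W(x)\Lambda(x)$, this set being compact and convex. Consequently,

$$f(x)\in\operatorname{int}K\quad(x\in U\setminus E),\qquad N_K(f(x))=\mathbb R_+W(x)\Lambda(x)\quad(x\in E).\tag{9}$$

*Step 4: The functions $c$ and $Q$.* Choose a smooth function $\chi:\Omega\to[0,1]$ that equals $1$ on $E$ and whose support relative to $\Omega$ lies in $U$. Choose also a smooth function $\rho\ge0$ on $\Omega$ whose zero set is the relatively closed set $X\cap\Omega$. Extending $\chi f$ and $\chi W$ by zero, put

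$$\zeta:=\chi f,\qquad Q:=\chi W^T+(1-\chi)L,\qquad c(x):=x-\rho(x)e(x)-Q(x)\zeta(x)$$

with a constant matrix $L\in\mathbb R^{n\times2n}$.

Where $\chi=1$, the rank of $Q$ is $n$. Where $\chi<1$, the rank drops only if $L=R-\chi(x)W(x)^T/(1-\chi(x))$ for a matrix $R$ of rank less than $n$. Such matrices $R$ form finitely many manifolds of codimension at least $n+1$, while $x$ has $n$ components. So these $L$ form a null set, and we fix $L$ outside it.

*Step 5: Equivalence.* We have $\tilde S(x)=x-\rho(x)e(x)+Q(x)(K-\zeta(x))$ for $x\in\Omega$. There are three cases.

If $s(x,x)<0$, then $\rho(x)=0$, and $\zeta(x)\in\operatorname{int}K$ by (9) and $0\in\operatorname{int}K$. As $Q(x)$ is surjective, $x\in\operatorname{int}\tilde S(x)$. Both normal cones equal $\{0\}$.

If $s(x,x)=0$, then $\rho(x)=0$, $\zeta(x)=f(x)$ and $Q(x)^T=W(x)$. By (3), (9) and the injectivity of $W(x)$, we obtain $\mathcal N_{\tilde S}(x)=\mathbb R_+\Lambda(x)=\mathcal N_S(x)$.

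If $s(x,x)>0$, take $u\in\Lambda(x)$. By (9), every $y\in\tilde S(x)$ satisfies $u^T(y-x)\le-\rho(x)<0$. Hence $x\notin\tilde S(x)$, and both normal cones are empty. □

Combining Theorem 3.3 with Proposition 2.2 gives the following result.

**Corollary 3.4** *Let Assumption 1.1 hold, and let $\tilde S$ be as in Theorem 3.3. For every $C^1$ function $F$ and every $\alpha>0$, the function $\tilde g_\alpha$ is $C^1$ on $\Omega$ and nonnegative on $X\cap\Omega$. Its zeros in $X\cap\Omega$ are exactly the solutions of QVI$(F,S)$ in $\Omega$. If $\nabla F$ is locally Lipschitz, then so is $\nabla\tilde g_\alpha$.*

**Remark 3.5** (a) Equivalence cannot be strengthened to equality in Theorem 3.3. In [12, Example 5.7], $F$ is constant and $g_\alpha$ has a kink in $\Omega$, which Proposition 2.2 would exclude.

(b) The restriction to $\Omega$ cannot be dropped. For $n=m=1$ and $s_1(x,y)=x^2(y-x)$, we have $\mathcal N_S(x)=\mathbb R_+$ for $x\ne0$ and $\mathcal N_S(0)=\{0\}$. A mapping (2) with continuous $c,Q$ that is equivalent to $S$ on $\mathbb R$ would satisfy $c(x)+Q(x)z\le x$ for all $z\in K$ and $x\ne0$. Letting $x\to0$ gives $1\in\mathcal N_{\tilde S}(0)$, a contradiction. ◊

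## 4 Optimality of the Dimension

Call a subset of a $d$-dimensional compact box *small* if it does not meet two opposite facets. Lebesgue's covering theorem [15, Chapter IV] states that, in any finite cover of the box by small closed sets, some point lies in at least $d+1$ of the sets. We need a standard consequence and include its proof.

**Lemma 4.1** *Let $B$ be a $d$-dimensional compact box, and let $\Psi:B\to\mathbb R^p$ be continuous with $p<d$. Then $\Psi$ is constant on some connected set that meets two opposite facets.*

**Proof.** Otherwise, every component of every fiber $\Psi^{-1}(w)$ is small. In a compact metric space, a component is the intersection of the open and closed sets containing it. Hence each fiber splits into finitely many disjoint small compact sets. These have pairwise disjoint small open neighborhoods, whose union contains $\Psi^{-1}(O_w)$ for some open neighborhood $O_w$ of $w$.

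The cover $\{O_w\}$ of the compact set $\Psi(B)\subseteq\mathbb R^p$ has a finite closed refinement in which no point lies in more than $p+1$ sets. The preimage of each of these sets splits into finitely many disjoint small closed sets. Together they cover $B$ with multiplicity at most $p+1\le d$, contradicting Lebesgue's theorem. □

Let $n\ge2$ and $\mathbf 1:=(1,\dots,1)^T$. Let $a^j\in\mathbb R^n$ have the entry $-\frac12$ in position $j$ and the entry $1$ elsewhere. Consider

$$S(x):=\{y\mid y\le x,\ \ (a^j)^T(y-x)\le x_j,\ j=1,\dots,n\}.\tag{10}$$

Since $\mathbf 1^Ta^j>0$, the point $x-t\mathbf 1$ is a Slater point for large $t$. Thus $\Omega=\mathbb R^n$. Furthermore, $X=\mathbb R^n_+$ and

$$\mathcal N_S(x)=\mathbb R^n_++\operatorname{cone}\{a^j\mid x_j=0\},\qquad x\in X.$$

These cones contain no line. The vector $v^j:=a^j+\frac14\mathbf 1$ has a negative $j$-th entry, and $a^j$ is the only generator with this property. So, for $x\in X$,

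$$v^j\in\operatorname{int}\mathcal N_S(x)\ \text{ if }x_j=0,\qquad v^j\notin\mathcal N_S(x)\ \text{ if }x_j>0.\tag{11}$$

**Theorem 4.2** *Let $n\ge2$, and let $S$ be given by (10). Suppose that $K\subseteq\mathbb R^p$ is convex, $c$ and $Q$ are continuous, and $\tilde S(x)=c(x)+Q(x)K$ is equivalent to $S$ on a neighborhood of the origin. Then $p\ge2n$.*

**Proof.** Assume that $p<2n$. If $Q(0)^Tu=0$, then $\pm u\in\mathcal N_S(0)$ by (3), and so $u=0$. Thus $Q(0)^T$ is injective. Consider

$$\Psi(x,u):=Q(x)^Tu\qquad\text{on }[0,\delta]^n\times[1,2]^n.$$

For sufficiently small $\delta>0$, the equation $\Psi(x,u)=\Psi(x',u')$ forces $\|u-u'\|<1$. Lemma 4.1 therefore provides an index $j$ and a connected set $Z$ that meets both $\{x_j=0\}$ and $\{x_j=\delta\}$, and on which $\Psi$ has a constant value $w$. Note that $u\in\operatorname{int}\mathcal N_S(x)$ for all $(x,u)\in Z$.

We first show that one point of $K$ represents all these $x$. Fix $(\bar x,\bar u)\in Z$ and $z\in K$ with $\bar x=c(\bar x)+Q(\bar x)z$. Then $w\in N_K(z)$ by (3). For any $(x,u)\in Z$, the point $y:=c(x)+Q(x)z$ therefore maximizes $u^Ty$ over $\tilde S(x)$. In particular, $u^T(y-x)\ge0$. Since $u$ is interior to $\mathcal N_{\tilde S}(x)$, this implies $y=x$. Hence (3) gives

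$$\mathcal N_S(x)=\{v\mid Q(x)^Tv\in N_K(z)\}\qquad\forall(x,u)\in Z.\tag{12}$$

Let $G$ be the face of the cone $N_K(z)$ that has $w$ in its relative interior [18, Theorem 18.2]. For $(x,u)\in Z$, the point $w$ also lies in the relative interior of the convex set $Q(x)^T\mathcal N_S(x)\subseteq N_K(z)$. This set is thus contained in $G$ [18, Theorems 6.6 and 18.1]. As $\mathcal N_S(x)$ spans $\mathbb R^n$, we conclude that

$$\operatorname{range}Q(x)^T\subseteq\operatorname{span}G\qquad\forall(x,u)\in Z.\tag{13}$$

Now let $(x,u)\in Z$ with $x_j=0$. By (11), $v^j-tu\in\mathcal N_S(x)$ for some $t>0$, and so

$$Q(x)^Tv^j\in G+tw\subseteq\operatorname{ri}G.$$

By (13) and continuity, $Q(x')^Tv^j\in G$ for all $(x',u')\in Z$ near $(x,u)$. Then (12) and (11) give $x_j'=0$. So $Z\cap\{x_j=0\}$ is a nonempty proper subset of $Z$ that is open and closed in $Z$. This contradicts connectedness. □

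For $n\ge2$, Theorems 3.3 and 4.2 show that $2n$ is exactly the smallest dimension that suffices for all $S$. No rank condition was used in Theorem 4.2.

**Remark 4.3** Under a linear independence condition, $p=n$ suffices locally. Let the $s_i$ be $C^2$, let $\bar x\in X$, and suppose that the gradients $\nabla_ys_i(\bar x,\bar x)$ of the $r$ active constraints are linearly independent. Near $\bar x$, the mapping $S$ is equivalent to the linearization of these constraints at $y=x$. Completing their gradients to a basis puts this linearization in the form (2) with $K=\mathbb R^r_-\times\mathbb R^{n-r}$ and nonsingular $Q(x)$. ◊

## 5 An Explicit Universal Body

The body in Theorem 3.3 depends on $S$ and is not given by a finite formula. Both drawbacks disappear if the $s_i$ are $C^2$ and a higher dimension is allowed.

Write $z=(d,\xi)$ with $d\in\mathbb R^n$ and $\xi=(\xi^1,\eta_1,\dots,\xi^m,\eta_m)\in(\mathbb R^n\times\mathbb R)^m$. Define

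$$k_i(z):=\|z\|^2-1+\tfrac12\big(d^T\xi^i+\eta_i|\eta_i|\big),\qquad K_{n,m}:=\{z\mid k_i(z)\le0,\ i=1,\dots,m\}.$$

Each $k_i$ is $C^1$, the function $k_i-\frac12\|\cdot\|^2$ is convex, and $k_i(0)=-1$. So $K_{n,m}$ is a strongly convex body.

Let the $s_i$ be $C^2$. For $x\in\Omega$, we now take $b(x)$ to be the unique minimizer of

$$\tfrac12\|y-x\|^2-\sum_{i=1}^m\log(-s_i(x,y))$$

over the Slater points $y$ of $S(x)$. The Hessian in $y$ is positive definite. By the implicit function theorem, $b$ is $C^1$, and it is $C^2$ if the $s_i$ are $C^3$.

Suppressing the argument $x$, put $e:=x-b$ and $\sigma_i:=s_i(x,x)$. Convexity gives $\nabla_ys_i(x,x)^Te>\sigma_i$. Hence we may define

$$\beta_i:=\sqrt{(\nabla_ys_i(x,x)^Te)^2+\min\{\sigma_i,0\}^2}>0,\qquad a^i:=\frac{\nabla_ys_i(x,x)}{\beta_i},$$

and we have

$$(a^i)^Te=1\qquad\text{whenever }\sigma_i\ge0.\tag{14}$$

In particular, $\theta:=(a^1,\sigma_1,\dots,a^m,\sigma_m)$ has positive norm $\omega:=\|\theta\|$. Finally, let

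$$c(x):=x-4\omega e,\qquad Q(x):=\big(I\ \ \ 4e\theta^T\big).\tag{15}$$

**Theorem 5.1** *Let Assumption 1.1 hold, let the $s_i$ be $C^2$, and let $\tilde S(x):=c(x)+Q(x)K_{n,m}$ with $c,Q$ from (15).*

*(a) The mapping $\tilde S$ is equivalent to $S$ on $\Omega$.*

*(b) If $F$ is $C^1$, then $\tilde g_\alpha$ is $C^1$ on $\Omega$. Its gradient is locally Lipschitz if $\nabla F$ is locally Lipschitz and the $s_i$ are $C^3$.*

*(c) If $F$ is continuous and $B\subseteq X\cap\Omega$ is compact, then there is $\gamma>0$ with $\tilde g_\alpha\ge\gamma g_\alpha^2$ on $B$.*

**Proof.** Put $\zeta:=(0,\theta/\omega)$, so that $\tilde S(x)=x+Q(K_{n,m}-\zeta)$.

(a) First let $x\in X\cap\Omega$. Then $k_i(\zeta)=-\sigma_i^2/(2\omega^2)$. Thus $\zeta\in K_{n,m}$, and $k_i$ is active exactly when $\sigma_i=0$. For these indices, (14) gives

$$\nabla k_i(\zeta)=\frac1{2\omega}(a^i,4\theta)=\frac1{2\omega}Q^Ta^i.$$

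Both $K_{n,m}$ and $S(x)$ have Slater points, so their normal cones are generated by the active gradients. Hence $N_{K_{n,m}}(\zeta)=Q^T\mathcal N_S(x)$. Since $Q^T$ is injective, (3) yields $\mathcal N_{\tilde S}(x)=\mathcal N_S(x)$.

Next let $x\in\Omega\setminus X$, and choose $i$ with $\sigma_i>0$. For $z=(d,\xi)$, expanding $k_i$ and using (14) gives

$$k_i(z)-\frac{(a^i)^TQ(z-\zeta)}{2\omega}=\|d\|^2+\Big\|\xi-\frac\theta\omega\Big\|^2+\frac12d^T\Big(\xi^i-\frac{a^i}\omega\Big)+\frac12\eta_i|\eta_i|.$$

The right-hand side is at least $(\eta_i-\sigma_i/\omega)^2+\frac12\eta_i|\eta_i|$, which is positive for every $\eta_i\in\mathbb R$. So $(a^i)^T(y-x)<0$ for all $y\in\tilde S(x)$, and $x\notin\tilde S(x)$.

(b) The matrix $Q$ has rank $n$. The functions $c,Q$ are $C^1$, and their derivatives are locally Lipschitz if the $s_i$ are $C^3$. Proposition 2.2 applies.

(c) For $x\in B$, let $d:=y_\alpha(x)-x$. From (1) and $g_\alpha(x)\ge0$, we get

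$$-F(x)^Td\ge g_\alpha(x),\qquad\|d\|\le\frac{2\|F(x)\|}\alpha,\qquad g_\alpha(x)\le\frac{\|F(x)\|^2}{2\alpha}.$$

Convexity of $s_i(x,\cdot)$ gives $(a^i)^Td\le|\sigma_i|/\beta_i$. For $t\ge0$ and $\tau\in[0,1]$, the point $z:=(td,(1-\tau)\theta/\omega)$ has $\eta_i\le0$ and satisfies

$$k_i(z)\le t^2\|d\|^2-\tau+\frac12\Big(\frac{t|\eta_i|}{\beta_i}-\eta_i^2\Big)\le t^2\Big(\|d\|^2+\frac1{8\beta_i^2}\Big)-\tau\le C_1t^2-\tau,$$

where $C_1>0$ is independent of $x\in B$. Take $\tau=C_1t^2$ with $0\le t\le t_0:=C_1^{-1/2}$. Then $x+td-4\tau\omega e\in\tilde S(x)$, and so

$$\tilde g_\alpha(x)\ge t\,g_\alpha(x)-C_2t^2$$

with $C_2>0$ independent of $x$ and $t$. Enlarge $C_2$ so that $g_\alpha\le2C_2t_0$ on $B$. The choice $t=g_\alpha(x)/(2C_2)$ proves the claim with $\gamma=1/(4C_2)$. □

By part (c), a Hölder error bound for $g_\alpha$ on $B$ carries over to $\tilde g_\alpha$ with half the exponent. The square in (c) is the best possible for a function with a Lipschitz gradient.

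**Example 5.2** Let $n=2$, $F(x)=(1,0)^T$ and $S(x)=\{y\mid y_1\ge0,\ y_1\ge x_1-x_2\}$. Then $\Omega=\mathbb R^2$, $X=\mathbb R^2_+$, and the solutions form the boundary of $X$. For $0\le t\le1/\alpha$, we have $g_\alpha(t,t)=t-\frac\alpha2t^2$.

Any function with a locally Lipschitz gradient that vanishes at all solutions has zero gradient at the origin. Its value at $(t,t)$ is therefore $O(t^2)$. It cannot dominate a positive multiple of $g_\alpha^r$ on $X$ near the origin for any $0<r<2$. ◊

## 6 Final Remarks

Under Assumption 1.1 and on the set of Slater parameters, generalized moving sets with $p=2n$ describe all QVIs up to equivalence, and for $n\ge2$ no smaller dimension does. On this set, the kinks of the regularized gap function for a $C^1$ operator come from the chosen constraint mapping and can be removed independently of the operator.

These results are structural. We do not claim that stationary points of $\tilde g_\alpha$ solve the QVI, and we have not tested the construction of Section 5 numerically. It would be useful to know which monotonicity conditions on $(F,S)$ survive the passage to $\tilde S$. We also leave open the smallest dimension that suffices globally when the linear independence condition of Remark 4.3 holds at every feasible point.
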